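\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\oC}{\overline{C}}
\newcommand{\oh}{\overline{h}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\integ}[1]{[\![#1]\!]}

\title{Concatenating Couplings: A Short Proof of Hard Clustering\\
with Gromov-Wasserstein}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Van Assel, Vincent-Cuaz, Vayer, Flamary
and Courty: under a convexity condition on the input graph, the semi-relaxed
Gromov-Wasserstein barycenter problem reduces to a concave problem and is solved
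by a hard clustering. The proof compares the average of two couplings with the
coupling obtained by placing them side by side. It uses no derivatives or
limits, and it covers non-symmetric matrices and empty clusters.
\end{abstract}

\section{Introduction}

A weighted graph on $N$ nodes can be summarized by the graph on $n$ nodes that
is nearest to it in the Gromov-Wasserstein (GW) sense
\cite{memoli,peyre,vincentcuaz}. The associated transport plan is allowed to
divide an input node among several output nodes, so in principle it is only a
\emph{soft} clustering. Van Assel et al.\ \cite[Theorem~1]{source} proved that a
\emph{hard} clustering is optimal whenever a certain quadratic form $g$ is
convex. They eliminate the output graph and show that the remaining objective is
concave in the plan. To do so they differentiate a sum of rational functions,
rearrange the tangent inequality into two sums of squares and a remainder
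controlled by $g$, and pass to a limit to reach plans with empty clusters.

\textbf{Contributions.} We replace this calculation by two observations about
the plan with $2n$ clusters that is formed by concatenating two plans with $n$
clusters. First, the objective depends on a plan only through the value of $g$
at an associated self-coupling, and concatenation averages self-couplings
\emph{exactly}. Second, merging the $2n$ clusters in pairs gives the average of
the two plans, and merging cannot lower the cost. Concavity is the combination
of these two facts. Section~\ref{sec:setting} states the theorem in the full
form given in the appendix of \cite{source}, and Section~\ref{sec:proof} proves
it from the definitions.

\section{Clustering via Semi-relaxed Gromov-Wasserstein Barycenters}
\label{sec:setting}

\textbf{Gromov-Wasserstein setting.} Fix a matrix $C\in\R^{N\times N}$, not
necessarily symmetric, and a probability vector $h\in\R^N$ with positive
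entries. Write $\integ{m}=\{1,\dots,m\}$. For $m\ge1$ and a probability vector
$q\in\R^m$, let
\[
\cU_m(h)=\{T\in\R_+^{N\times m}: T\one=h\},\qquad
\cU(h,q)=\{T\in\cU_m(h): T^\top\one=q\}.
\]
The quadratic GW cost of a matrix $B\in\R^{m\times m}$ and a plan
$T\in\cU_m(h)$ is
\[
\cE(B,T)=\sum_{i,j\in\integ{N}}\ \sum_{k,l\in\integ{m}}
(C_{ij}-B_{kl})^2\,T_{ik}T_{jl},
\]
and the semi-relaxed barycenter problem with $n$ nodes \cite{vincentcuaz} is
\begin{equation}\label{eq:srgwb}\tag{srGWB}
\min_{B\in\R^{n\times n},\ T\in\cU_n(h)}\cE(B,T).
\end{equation}
A hard clustering $\sigma:\integ{N}\to\integ{n}$ corresponds to the
\emph{scaled membership matrix} $M_\sigma\in\cU_n(h)$, whose $i$th row has the
entry $h_i$ in column $\sigma(i)$ and zeros elsewhere.

\textbf{Reduced objective.} Write the $k$th column of $T\in\cU_m(h)$ as
$\oh_k p_k$, where $\oh_k$ is the sum of its entries and $p_k$ is a probability
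vector. For an empty column take $p_k=0$. The matrix of block averages and its
cost are
\[
\oC(T)_{kl}=p_k^\top C\,p_l,\qquad \cF(T)=\cE(\oC(T),T).
\]
Both are defined for every number of columns $m$. Finally, let
\[
g(U)=\vect(U)^\top(C\otimes C)\vect(U)\qquad (U\in\R^{N\times N}),
\]
where $\vect$ stacks columns and $\otimes$ is the Kronecker product.

\begin{theorem}[Van Assel et al.\ \cite{source}]\label{thm:main}
Let $n\ge1$.
\begin{enumerate}
\item[(i)] If $T$ minimizes $\cF$ on $\cU_n(h)$, then $(\oC(T),T)$ solves
\eqref{eq:srgwb}.
\end{enumerate}
Suppose in addition that $g$ is convex on $\cU(h,h)$. Then:
\begin{enumerate}
\item[(ii)] $\cF$ is concave on $\cU_n(h)$.
\item[(iii)] The minimum in \eqref{eq:srgwb} is attained with $T$ a scaled
membership matrix.
\end{enumerate}
\end{theorem}

The hypothesis holds, for example, for positive semi-definite kernels and for
squared Euclidean distance matrices. Appendix~\ref{app:hyp}, which the proof
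does not use, discusses it further.

\section{Concavity via Concatenation of Couplings}\label{sec:proof}

\textbf{Completing the square.} As in \cite{source}, we attach to
$T\in\cU_m(h)$ the self-coupling
\[
U(T)=\sum_{k}\oh_k\,p_kp_k^\top .
\]
This matrix is nonnegative and symmetric, and $U(T)\one=\sum_k\oh_kp_k=h$. Thus
$U(T)\in\cU(h,h)$, whatever the value of $m$. Put
$c=\sum_{ij}C_{ij}^2h_ih_j$.

\begin{lemma}\label{lem:square}
For every $m\ge1$ and every $T\in\cU_m(h)$,
\[
\cF(T)=\min_{B\in\R^{m\times m}}\cE(B,T)=c-g(U(T)).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Expanding the square in the definition of $\cE$ gives
\[
\cE(B,T)=c+\sum_{kl}\oh_k\oh_l\big(B_{kl}^2-2B_{kl}\,p_k^\top Cp_l\big).
\]
Each summand is smallest at $B_{kl}=p_k^\top Cp_l$. Hence $\oC(T)$ is a
minimizer, and the minimum is $c-\sum_{kl}\oh_k\oh_l(p_k^\top Cp_l)^2$. This
last sum equals $g(U(T))$, because $\vect(U(T))=\sum_k\oh_k\,p_k\otimes p_k$ and
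$(p_k\otimes p_k)^\top(C\otimes C)(p_l\otimes p_l)=(p_k^\top Cp_l)^2$.
\end{proof}

\textbf{Concatenating and merging.} The map $T\mapsto U(T)$ is not affine, so
the convexity of $g$ does not apply directly to an average of two plans. It does
apply to their concatenation.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is immediate from the first equality in Lemma~\ref{lem:square}.

For (ii), take $R,S\in\cU_n(h)$ and $0<\lambda<1$, and set
\[
T=\lambda R+(1-\lambda)S\in\cU_n(h),\qquad
W=\big[\,\lambda R\ \big|\ (1-\lambda)S\,\big]\in\cU_{2n}(h).
\]
Multiplying a column by a positive number multiplies its mass $\oh_k$ by that
number and leaves $p_k$ unchanged. Therefore
\begin{equation}\label{eq:concat}
U(W)=\lambda U(R)+(1-\lambda)U(S).
\end{equation}
Next let $B=\oC(T)$. Substituting $T_{ik}=W_{ik}+W_{i,n+k}$ in the definition of
$\cE$, and then applying Lemma~\ref{lem:square} to $W$, gives
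\begin{equation}\label{eq:merge}
\cF(T)=\cE(B,T)
=\cE\left(\begin{bmatrix}B&B\\B&B\end{bmatrix},W\right)\ge c-g(U(W)).
\end{equation}
By \eqref{eq:merge}, \eqref{eq:concat}, the convexity of $g$ on $\cU(h,h)$ and
Lemma~\ref{lem:square},
\[
\cF(T)\ \ge\ c-\lambda g(U(R))-(1-\lambda)g(U(S))
\ =\ \lambda\cF(R)+(1-\lambda)\cF(S).
\]

For (iii), note that $\cU_n(h)$ is a product of $N$ simplices, one for each row,
so it is the convex hull of the finitely many matrices $M_\sigma$. By (ii),
$\cF(T)\ge\min_\sigma\cF(M_\sigma)$ for every $T\in\cU_n(h)$. Thus some
$M_\sigma$ minimizes $\cF$, and (i) applies to it.
\end{proof}

\textbf{Prescribed cluster weights.} The companion result
\cite[Corollary~1]{source} follows by restriction, as it does there.

\begin{corollary}\label{cor:gw}
Let $g$ be convex on $\cU(h,h)$ and let $q\in\R^n$ be a probability vector. Then
$\cF$ is concave on $\cU(h,q)$, and the minimum of $\cE(B,T)$ over
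$B\in\R^{n\times n}$ and $T\in\cU(h,q)$ is attained with $T$ an extreme point of
$\cU(h,q)$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:gw}]
The set $\cU(h,q)$ is a nonempty polytope contained in $\cU_n(h)$. So $\cF$ is
concave on it and is smallest at one of its vertices. Now use the first equality
in Lemma~\ref{lem:square}.
\end{proof}

\textbf{Related work.} The closest work is \cite{source}, together with its
journal successor \cite[Theorem~4.1 and Appendix~C]{distr}, which states the
clustering result for conditionally positive or negative definite matrices.
Lemma~\ref{lem:square} is not new. The optimal block averages are the barycenter
update of \cite{peyre} (see also \cite{chen} and \cite[Theorem~3.2]{beier}), and
the expression of $\cF$ through $g$ and $U(T)$ is from
\cite[Lemmas~1 and~2]{source}. What we add is the use of $W$. Displays
\eqref{eq:concat} and \eqref{eq:merge} replace the whole gradient computation
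of \cite[Lemma~3]{source}, the continuity of $\cF$, and the passage to the
boundary.

We have not seen this argument for Theorem~\ref{thm:main} elsewhere, but its
ingredients have clear precedents. The equality in \eqref{eq:merge} is the
invariance of the GW cost under duplication of nodes, familiar from weak
isomorphism of networks \cite{chowdhury} and used in
\cite[Proposition~3.1]{beier} to remove empty clusters. The comparison of $T$
with $W$ is borrowed from the theory of statistical experiments
\cite{blackwell}: if a coin selects one of two experiments, an observer who also
sees the coin is at least as well informed as one who does not. The same device
gives a standard proof that mutual information is convex in the channel.

Deterministic plans have also been studied under other hypotheses. Clark,
Needham and Weighill \cite{clark} obtain Monge maps for semi-relaxed GW with a
fixed metric space as target. Beier and Eckstein \cite[Theorem~4.7]{beier}
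obtain them for the GW quantization of Euclidean measures with the scalar
product. For adjacency matrices, Dufour, Naepels and Santoro \cite{dufour} bound
the cost of rounding to a hard clustering by $O(1/N)$. None of these results is
used above.

\section{Concluding Remarks}

The proof explains why the hypothesis concerns self-couplings. Convexity of $g$
says that concatenating two clusterings costs at least as much as the weighted
average of their costs. The only other inequality, \eqref{eq:merge}, holds for
every $C$, and it is an equality when the two plans occupy disjoint sets of
columns. Appendix~\ref{app:hyp} uses such plans to show that, for symmetric $C$
and $n\ge4$, the hypothesis is also necessary for (ii). We make no such claim
about (iii).

\appendix

\section{The Convexity Hypothesis for Symmetric Matrices}\label{app:hyp}

This appendix is a complement to Theorem~\ref{thm:main} and plays no part in its
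proof. The equivalence of (a) and (b) below is known; see \cite{vayer}.

\begin{proposition}\label{prop:converse}
Let $C$ be symmetric and $n\ge4$. The following are equivalent.
\begin{enumerate}
\item[(a)] The form $x\mapsto x^\top Cx$ is positive or negative semi-definite
on $\one^\perp$.
\item[(b)] $g$ is convex on $\cU(h,h)$.
\item[(c)] $\cF$ is concave on $\cU_n(h)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Since $g$ is a quadratic form,
\begin{equation}\label{eq:quad}
\lambda g(U)+(1-\lambda)g(V)-g(\lambda U+(1-\lambda)V)
=\lambda(1-\lambda)\,g(U-V).
\end{equation}

Assume (a) and let $H=I-\one\one^\top/N$. Then $HCH$ is semi-definite, so
$HCH\otimes HCH$ is positive semi-definite. A difference $D$ of two elements of
$\cU(h,h)$ has zero row and column sums, so $D=HDH$ and
$g(D)=\vect(D)^\top(HCH\otimes HCH)\vect(D)\ge0$. With \eqref{eq:quad} this
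gives (b). Theorem~\ref{thm:main} shows that (b) implies (c).

Assume (c). For $x,y\in\one^\perp$ with $|x_i|,|y_i|\le h_i$ for all $i$,
consider the plans
\[
R=\tfrac12\big[\,h+x\mid h-x\mid 0\mid 0\,\big],\qquad
S=\tfrac12\big[\,0\mid 0\mid h+y\mid h-y\,\big],
\]
each padded with $n-4$ zero columns. Then $U(R)=hh^\top+xx^\top$ and
$U(S)=hh^\top+yy^\top$. The two plans occupy disjoint sets of columns, so
$U(\frac{R+S}{2})=\frac12(U(R)+U(S))$. By (c), Lemma~\ref{lem:square} and
\eqref{eq:quad},
\[
0\le g(xx^\top-yy^\top)=(x^\top Cx)^2+(y^\top Cy)^2-2(x^\top Cy)^2 .
\]
By homogeneity this holds for all $x,y\in\one^\perp$. If (a) failed,
diagonalizing the form on $\one^\perp$ would give $u,v\in\one^\perp$ with
$u^\top Cu=1$, $v^\top Cv=-1$ and $u^\top Cv=0$. For $x=u+v$ and $y=u-v$ the
right-hand side would equal $-8$, a contradiction.
\end{proof}

\end{document}
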